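# A Short Proof of Error Inequality in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elzayn and Fish showed that profit-maximizing firms that buy training data serve smaller groups with less accurate models, and that competition need not close the gap. We derive their inequality theorems for monopoly, multilinear demand and proportional demand from one elementary lemma about rescaling a firm's dataset. The lemma both locates the equilibrium and, by a single application of the AM–GM inequality, excludes every deviation from it. The proof covers all learning rates, competition exponents and asymmetric costs, and needs no second derivatives. The cost factor printed in the proportional-demand theorem is incorrect in general, so we give a counterexample and prove the corrected statement.

## KEYWORDS

algorithmic fairness, data markets, Tullock contests, AM–GM inequality

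## 1 INTRODUCTION

A firm that pays for its training data decides how accurate its product will be for each group of consumers. Elzayn and Fish [4] quantify the resulting inequality. Under monopoly, a group's error scales with its size $\mu$ as $\mu^{-1/(q+1)}$, where $q$ is the learning rate. Competition with multilinear demand leaves this law unchanged, and competition with proportional demand steepens it to $\mu^{-1/q}$.

We take their main result to be this comparison, which consists of their Theorems 4.2, 5.2 and 5.5. Nearly all the work lies in the proportional case. There they solve coupled first-order conditions, first for a special case and then in general. To show that the solution is the equilibrium, they use a second-derivative calculation, endpoint comparisons, a pair of quartic inequalities, and an additional hypothesis for uniqueness.

Our proof asks what a firm gains by multiplying its data by $t$. The answer has the same form in all three markets. At a stationary point, clearing a denominator turns the loss from rescaling into a weighted arithmetic mean of $t^{r+1}$, $t$ and $1$, minus their geometric mean. The weights are nonnegative, in the proportional case, exactly when the firm's revenue covers its data spending.

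We prove this lemma in Section 3 and apply it to monopoly in Section 4 and to competition in Section 5. Theorem 5.5 of [4] cannot be proved as printed, and Section 5.2 gives the correction, which leaves the dependence on group size intact. Section 6 discusses what has been simplified. We do not treat the separate results of [4] on approximately rational demand and on regulation.

## 2 RELATED WORK

The model is that of [4]. Its proportional demand comes from Dong et al. [3], who connect it to the contest of Tullock [11].

The equilibrium of the two-player Tullock contest is well understood. Pérez-Castrillo and Verdier [9] analyze best responses for general exponents, and Baik [1] studies asymmetric players. Nti [8] gives the pure equilibrium and the exact condition for its existence; condition (5) below is his, in the present variables. Equality of the players' expenditures is also known; see Baik [2].

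The shortest derivation of the equilibrium formula that we know writes the first-order conditions in terms of winning probabilities, as in Fan, Kuang and Lu [6, Appendix A.3]. We borrow that step. Our uniqueness step is the standard interchangeability argument for strategically zero-sum games [7]. Ewerhart [5] and Sandomirskiy and Wincelberg [10, Proposition 4.1] prove stronger uniqueness results for contests.

The remaining step is global optimality, which is delicate because profit need not be concave. The usual treatment examines second-order conditions and the shape of the payoff function. Our contribution is to replace that analysis with identity (2), which also covers the two linear models. We do not know an earlier use of this identity. None of the cited results is needed in our proofs.

## 3 FIRMS, CONSUMERS, AND RESCALING

### 3.1 Data and Costs

There are finitely many groups $g$, of sizes $\mu_g>0$, and one or two firms. For each group, firm $i$ chooses an error $\varepsilon_{gi}\in(0,1]$. It pays $C_{gi}=\phi_{gi}+x_{gi}$, where $\phi_{gi}\ge0$ is a fixed cost and

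$$x_{gi}=\gamma_{gi}\,\varepsilon_{gi}^{-q}\qquad(\gamma_{gi},q>0)$$

is its *data spending*. If it attracts a share $D_{gi}$ of the group, its profit there is $\pi_{gi}=\mu_gD_{gi}-C_{gi}$. Each firm maximizes the sum of its profits over groups.

As in [4], an equilibrium is a pure Nash equilibrium. An optimum or equilibrium is *interior* if all errors are below $1$ and firms make positive profit.

Profits are additive and the choices for different groups are independent. A profile is therefore an equilibrium exactly when it is one in each group. In proofs we fix a group and drop the index $g$.

### 3.2 Models of Demand

Write $j$ for the rival of firm $i$. The three demand functions are as follows, with $\beta_g,\rho_g>0$.

- *Linear* (one firm): $D_g=\alpha_g-\beta_g\varepsilon_g$.
- *Multilinear*: $D_{gi}=\alpha_{gi}-\beta_g\varepsilon_{gi}+\lambda_g\varepsilon_{gj}$.
- *Proportional*: $D_{gi}=\varepsilon_{gj}^{\rho_g}/(\varepsilon_{gi}^{\rho_g}+\varepsilon_{gj}^{\rho_g})$.

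The further parameter restrictions imposed in [4] play no role here.

### 3.3 Rescaling the Data

Multiplying data spending by $t>0$ multiplies the error by $t^{-1/q}$. If the error is below $1$, this is feasible for all $t$ near $1$. In each market, the resulting change in profit will be a function $G$ of the following kind.

**Lemma 3.1 (Rescaling).** *Let $A,r,x>0$, let $0<s\le1$ and $\bar s=1-s$, and define*

$$G(t)=A\,\frac{t^r-1}{s\,t^r+\bar s}-x(t-1),\qquad t>0.\tag{1}$$

*(a) If $G(t)\le0$ for all $t$ near $1$, then $x=rA$.*

*(b) If $x=rA$ and $r\bar s\le1$, then $G(t)<0$ for all $t\ne1$.*

*Proof.* As $t\to1$, we have $G(t)/(t-1)\to rA-x$. So $G$ changes sign at $1$ unless $x=rA$, which proves (a).

For (b), put $x=rA$ and expand:

$$-\frac{s\,t^r+\bar s}{A}\,G(t)=rs\cdot t^{r+1}+r\bar s\cdot t+(1-r\bar s)\cdot1-(1+rs)\,t^r.\tag{2}$$

The weights $rs$, $r\bar s$ and $1-r\bar s$ are nonnegative and sum to $1+rs$. The correspondingly weighted geometric mean of $t^{r+1}$, $t$ and $1$ is $t^r$, because $rs(r+1)+r\bar s=r(1+rs)$. By AM–GM, the right side of (2) is nonnegative. It is positive for $t\ne1$, since then $t^{r+1}$ differs from both other terms, its weight is positive, and their weights sum to $1$. □

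## 4 MONOPOLY

The monopolist corresponds to $s=1$. The following contains Theorem 4.2 and Lemma 4.3 of [4].

**Theorem 4.1 (Monopoly Inequality).** *Under linear demand, every interior optimum satisfies*

$$\varepsilon_g^*=\left(\frac{q\gamma_g}{\mu_g\beta_g}\right)^{\frac1{q+1}},\qquad\text{and hence}\qquad\frac{\varepsilon_g^*}{\varepsilon_{g'}^*}=\left(\frac{\mu_{g'}\beta_{g'}\gamma_g}{\mu_g\beta_g\gamma_{g'}}\right)^{\frac1{q+1}}.$$

*Conversely, if these errors are below $1$, they uniquely maximize profit.*

*Proof.* Rescaling changes revenue by $\mu\beta\varepsilon(1-t^{-1/q})$. The change in profit is thus (1) with $A=\mu\beta\varepsilon$, $r=1/q$ and $s=1$. The equation $x=rA$ reads $\varepsilon^{q+1}=q\gamma/(\mu\beta)$, and $r\bar s=0$. Lemma 3.1 gives both directions. □

## 5 COMPETITION

We now add a second firm.

### 5.1 Multilinear Demand

The following contains Theorem 5.2 and Lemma 5.3 of [4].

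**Theorem 5.1 (Multilinear Inequality).** *Under multilinear demand, in every interior equilibrium, the errors of firm $i$ satisfy both formulas of Theorem 4.1, with $\gamma_{gi},\gamma_{g'i}$ in place of $\gamma_g,\gamma_{g'}$.*

*Proof.* The rival's choice only adds the constant $\mu\lambda\varepsilon_j$ to firm $i$'s profit, so the proof of Theorem 4.1 applies unchanged. □

### 5.2 Proportional Demand

Define

$$r_g=\frac{\rho_g}{q},\qquad F_{gi}=\left(\frac{\gamma_{gi}\,(\gamma_{gi}^{r_g}+\gamma_{gj}^{r_g})^2}{\gamma_{gi}^{r_g}\gamma_{gj}^{r_g}}\right)^{1/q},\qquad\varepsilon_{gi}^*=\left(\frac{q}{\rho_g\mu_g}\right)^{1/q}F_{gi}.\tag{3}$$

The next theorem is the corrected form of Theorem 5.5 and Lemma 5.6 of [4].

**Theorem 5.2 (Proportional Inequality).** *Consider two firms facing proportional demand.*

*(a) Every interior equilibrium equals $\varepsilon^*$. In particular, for all groups $g,g'$,*

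$$\frac{\varepsilon_{gi}^*}{\varepsilon_{g'i}^*}=\left(\frac{\rho_{g'}\mu_{g'}}{\rho_g\mu_g}\right)^{1/q}\frac{F_{gi}}{F_{g'i}}.\tag{4}$$

*(b) Conversely, suppose that for all $g$ and $i$ we have $\varepsilon_{gi}^*<1$ and*

$$r_g\gamma_{gi}^{r_g}\le\gamma_{gi}^{r_g}+\gamma_{gj}^{r_g}.\tag{5}$$

*Then $\varepsilon^*$ is an equilibrium, and there is no other, interior or not.*

*Proof.* Rescaling multiplies firm $i$'s odds $D_i/D_j$ by $t^r$. Its share therefore changes by

$$\frac{D_it^r}{D_it^r+D_j}-D_i=D_1D_2\,\frac{t^r-1}{D_it^r+D_j}.$$

So its change in profit is (1) with $s=D_i$ and $A=\mu D_1D_2$.

(a) By Lemma 3.1(a), both firms spend the same amount $x=r\mu D_1D_2$. Thus $\varepsilon_i=(\gamma_i/x)^{1/q}$, and $x$ cancels from the shares, leaving $D_i=\gamma_j^r/(\gamma_1^r+\gamma_2^r)$. Now $\varepsilon_i^q=\gamma_i/(r\mu D_1D_2)$ is (3).

(b) Write $a=\varepsilon^*$. By (3), the two firms spend equally at $a$, so the shares are as above and $x=rA$. Condition (5) says $rD_j\le1$. By Lemma 3.1(b), every unilateral deviation from $a$ is strictly worse.

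For uniqueness, let $u=\pi_1+C_2=\mu-C_1-\pi_2$. Firm 1's best responses maximize $u$, and firm 2's minimize it. Any equilibrium $b$ therefore satisfies

$$u(a)\ge u(b_1,a_2)\ge u(b)\ge u(a_1,b_2)\ge u(a).\tag{6}$$

Equality holds throughout. Since deviations from $a$ are strictly worse, the first and last equalities give $b_1=a_1$ and $b_2=a_2$. □

Condition (5) holds automatically when $\rho_g\le q$. In general it says that revenue covers data spending, since $\mu D_i-x=\mu D_i(1-rD_j)$. Hence an equilibrium with errors below $1$ and positive profits in every group exists *if and only if* the explicit profile (3) has those two properties.

**The printed formula.** In place of $F_{gi}$, Theorem 5.5 of [4] has

$$f(\gamma_{gi},\gamma_{gj},q)=\frac{(\gamma_{gi}^q+\gamma_{gj}^q)^{2/q}}{\gamma_{gi}^{1-1/q}\gamma_{gj}^q}.$$

The two agree when $q=\rho_g=1$, but not in general. Take $q=2$ and two groups, each with $\rho=2$, $\mu=64$ and no fixed costs. Let both firms have $\gamma=4$ in group $g$ and $\gamma=1$ in group $g'$.

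By Theorem 5.2(b), the equilibrium errors are $1/2$ in $g$ and $1/4$ in $g'$. Each firm earns $32-16>0$ in each group, so the equilibrium is interior, and its error ratio is $2$. Since $f(\gamma,\gamma,2)=2/\sqrt\gamma$, the printed formula gives $1/2$.

The discrepancy is only algebraic: an expression equivalent to (3) appears partway through the calculation in Appendix C.0.2 of [4].

## 6 DISCUSSION

All three theorems come from the equation $x=rA$. Under linear and multilinear demand, $A$ is proportional to $\mu\varepsilon$, which gives the exponent $1/(q+1)$. Under proportional demand, equilibrium shares do not depend on group size, so $A$ is proportional to $\mu$ and the exponent is $1/q$.

Compared with [4], the proof dispenses with the preliminary special case, the second derivatives, the quartic inequalities and the extra uniqueness hypothesis. Compared with the contest literature, the gain is narrower. Part (a) of Theorem 5.2, taken alone, is the known first-order argument in share variables, and we claim no improvement on that step. The simplification is in the complete characterization. One AM–GM inequality proves global optimality for concave and nonconcave payoffs together, and for all three demand models.

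## A THE OPTION OF BUYING NO DATA

Appendix C of [4] also lets a firm obtain error $1$ with no data spending. The formulas for interior optima and equilibria hold unchanged in this variant, since they use only $t$ near $1$. Lemma C.2 of [4] assumes a *nondeviation condition* for existence, namely that switching to this option is unprofitable. It assumes a further *investment condition* for uniqueness. The second condition can be dropped.

**Proposition A.1.** *In this variant, under proportional demand, suppose that all $\varepsilon_{gi}^*<1$. Then $\varepsilon^*$ is an equilibrium if and only if no firm gains in any group by switching to error $1$. In that case it is the only equilibrium.*

*Proof.* Necessity is immediate. For sufficiency, let $D_i$ and $x$ be the shares and spending at $a=\varepsilon^*$. Error $1$ brings positive revenue, so the hypothesis gives $\mu D_i-x>0$, that is, $rD_j<1$. By Lemma 3.1(b), all deviations to errors below $1$ are strictly worse. Hence $a$ is an equilibrium.

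Suppose $b$ is another equilibrium, say with $b_1\ne a_1$. The chain (6) is valid for any cost functions, so it again consists of equalities. The first two show that $b_1$ and $a_2$ are best responses to each other. In particular, $b_1=1$.

Let $p$ be firm 1's share at $(1,a_2)$, so that $p<D_1$ and $p<1/2$. Lemma 3.1(a), applied to firm 2 there, gives $r\mu p(1-p)=x=r\mu D_1D_2$. Hence $p=D_2$.

Before fixed costs, firm 2 therefore earns $\mu D_1-x$ at $(1,a_2)$. This equals $\mu p$, because firm 1 is indifferent between $a_1$ and $1$ against $a_2$. But firm 2 could earn $\mu/2>\mu p$ by also choosing error $1$, a contradiction. □
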